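# A Sharp Threshold for Communication-Free Distributed Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the communication-free coverage maximization (CFCM) algorithm of Yazıcıoğlu, Egerstedt and Shamma, agents with sensing range $\delta$ start experiments on a graph with probability $\epsilon^r$. Its stochastically stable states were stated to maximize the coverage whenever $r>\nu$, where $\nu$ is the largest number of nodes that can leave an agent's range in one move. We give a 48-node counterexample and show that the correct threshold is $2\nu$. The condition $r\ge2\nu$ is sufficient, whereas $r=\theta\nu$ can fail for every $\delta\ge1$ and every $1\le\theta<2$. For $\delta\ge40$ and $0<\theta<2$, the worst-case fraction of the optimal coverage is $\Theta(\theta/\delta)$. The examples use two agents. They apply to every anonymous estimation procedure of bounded duration that is independent of $\epsilon$ and exact when the other agents are stationary.

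## I. Introduction

Mobile agents that monitor a network often have to choose their positions without a coordinator. One approach is to design a potential game whose potential is the coverage, and to let the agents play it by a noisy learning rule (e.g., [1], [2]). If the agents cannot communicate, they must estimate their utilities by moving around. Two agents that do so simultaneously may mislead each other, so experiments have to be rare.

Marden and Shamma [3] showed that payoff-based log-linear learning selects the potential maximizers if the experimentation probability is a sufficiently high power of the noise. Some restriction is needed, since simultaneous revisions can change the selected states [4]. Partially synchronous updates for coverage are studied in [5]. The closest work to ours is [1], which introduces CFCM and gives an explicit exponent. Its Theorem 5.8 states that $r>\nu$ suffices, and its simulation section notes that a smaller $r$ may work in many cases.

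In this paper, we determine how small $r$ can be and what is lost below that value. Let $\alpha(\theta,\delta)$ be the infimum of the ratio of stochastically stable coverage to optimal coverage when $r=\theta\nu$, over all connected graphs and numbers of agents. For every estimation procedure with Properties 1–3 of Section II, we prove

$$
\begin{aligned}
&\alpha(\theta,\delta)=1 &&\text{for } \theta\ge2,\ \delta\ge1,\\
&\alpha(\theta,\delta)<1 &&\text{for } 1\le\theta<2,\ \delta\ge1,\\
&\frac{\theta}{\theta+2\delta+1}\le\alpha(\theta,\delta)\le\frac{25\,\theta}{\delta} &&\text{for } 0<\theta<2,\ \delta\ge40.
\end{aligned}
$$

The left inequality in the last line holds for all $\delta\ge1$. For $\delta=1$, we locate the threshold between $2\nu-4$ and $2\nu$.

Thus the condition in [1] has to be strengthened by a factor of two, and for large $\delta$ the guarantee collapses as soon as $\theta<2$. The gap in [1] lies in Lemmas 5.3 and 5.4. They replace an edge of a resistance tree by a cheaper edge, which can create a cycle.

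We use several known ideas. The symmetry argument for anonymous agents goes back to Angluin [6]. Lemma 3.3 is a form of Ellison's radius–coradius comparison [7], and Theorem 4.1 is a weak reversibility argument in the sense of Hajek [8]. One case of Theorem 4.3 is the factor-two argument of Vetta [9]. The quantity $1/\alpha$ is a price of stochastic anarchy [10].

Section II describes the problem and the algorithms. Section III develops the stability tools. Section IV proves the guarantees, Section V constructs the matching examples, and Section VI concludes.

## II. Distributed Graph Coverage

In this section, we fix the notation and the class of algorithms.

### A. Problem Formulation

Let $\mathcal G=(V,E)$ be a connected undirected graph with distance $d$, and let $\delta\ge1$ be an integer. An agent at $v$ senses and covers $N_v=\{w: d(v,w)\le\delta\}$. A *configuration* of $m$ agents is a point $x\in V^m$. Its coverage and the utility of agent $i$ are

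$$
\phi(x)=\Big|\bigcup_i N_{x_i}\Big|,\qquad U_i(x)=\Big|N_{x_i}\setminus\bigcup_{j\ne i}N_{x_j}\Big|.
$$

Note that $\phi(x)-U_i(x)$ does not depend on $x_i$. We write $\phi^*=\max\phi$. As in [1],

$$
\nu=\nu(\mathcal G)=\max\{|N_v\setminus N_w| : v,w\text{ adjacent}\}.
$$

Let $D(x,y)=\sum_i d(x_i,y_i)$ and $\Delta(x,y)=\max\{\phi(x)-\phi(y),0\}$. A *step* is a pair with $D(x,y)=1$. Every step has $\Delta(x,y)\le\nu$.

### B. CFCM and Its Variants

Fix $r>0$ and $0<\epsilon<1$. At each time, each stationary agent independently starts an experiment with probability $\epsilon^r$. It draws a candidate uniformly from its node and the adjacent nodes. It then runs an *estimation procedure*, which moves it around and returns a number $\eta$. Finally, it becomes stationary at the candidate with probability $\epsilon^{-\eta}/(1+\epsilon^{-\eta})$, and at its old node otherwise.

We allow any procedure with the following properties.

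**Property 1** (Finiteness). The procedure does not depend on $\epsilon$. On each graph it has bounded duration and finitely many possible runs.

**Property 2** (Exactness). If the other agents, if any, are stationary throughout the experiment, then $\eta$ is the true change in utility from moving to the candidate.

**Property 3** (Anonymity). All agents run the same procedure. It depends only on private random choices and on what the agent senses during the experiment, and it is invariant under graph isomorphisms.

In CFCM, the agent tours the neighborhoods of both nodes. In each, it counts the nodes at which it senses nobody, and $\eta$ is the difference of the two counts. Properties 1 and 2 hold for any choice of tours. Property 3 holds, for example, for depth-first search with random tie-breaking. Section IV does not need Property 3.

### C. Mirrors

**Definition** (Mirror). A mirror is an automorphism $\sigma$ with $\sigma^2=\mathrm{id}$ and $d(v,\sigma v)>\delta$ for all $v$.

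If a procedure breaks ties by local port numbers, our examples still apply once the ports are numbered $\sigma$-invariantly.

To check that an involutive automorphism $\sigma$ is a mirror, we map the graph to a cycle of length $4\ell$, where $2\ell>\delta$. If the map does not increase distances and turns $\sigma$ into the antipodal map, then $d(v,\sigma v)\ge2\ell$.

## III. Stochastic Stability

In this section, we reduce the dynamics to inequalities between exponents.

### A. Transition Costs

We identify configurations with the states in which all agents are stationary. On the states reachable from these, the chain has a unique stationary distribution $\mu_\epsilon$. A state is *stochastically stable*, or simply *stable*, if its mass does not vanish as $\epsilon\to0$ [11]. States with an experimenting agent are not stable.

An *excursion* is a trajectory from one all-stationary state to the next. Suppose it contains $k$ experiments. Its *resistance* is $kr$, plus $|\eta|$ for each decision made against the sign of the estimate $\eta$. For $x\ne y$, let $r+c(x,y)$ be the least resistance of an excursion from $x$ to $y$. We call $c(x,y)\in[0,\infty]$ the *cost* of the transition.

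**Lemma 3.1.** *There is a function $W\ge0$ with $\mu_\epsilon(x)=\Theta(\epsilon^{W(x)})$. In particular, $x$ is stable if and only if $W(x)=0$. For every nonempty proper set $S$ of configurations,*

$$
\mathrm{out}(S):=\min_{x\in S,\,y\notin S}\big[W(x)+c(x,y)\big]=\min_{x\notin S,\,y\in S}\big[W(x)+c(x,y)\big]=:\mathrm{in}(S).\tag{1}
$$

*Proof.* An excursion of resistance $R$ has probability $\Theta(\epsilon^R)$, and at most $\epsilon^R$. By Property 1, there is a constant $C$ such that at most $C^k$ excursions have $k\ge1$ experiments. Each of them has resistance at least $kr$.

Hence the chain observed only at all-stationary states moves from $x$ to $y\neq x$ with probability $\Theta(\epsilon^{r+c(x,y)})$. Its stationary distribution is proportional to the restriction of $\mu_\epsilon$. The Markov chain tree formula (see [11]) gives $W$. Equation (1) compares the orders of the stationary flows out of and into $S$, which are equal. ∎

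We call $W(x)+c(x,y)$ the *exponent* of the transition. Taking $S=\{y\}$ in (1) gives

$$
W(y)\le W(x)+c(x,y).\tag{2}
$$

**Lemma 3.2.** *The costs satisfy the following.*

- **(C1)** *If $(x,y)$ is a step, then $c(x,y)\le\Delta(x,y)$.*
- **(C2)** *For all $x\ne y$, $c(x,y)\ge\min\{\Delta(x,y),r\}$ and $c(x,y)\ge(D(x,y)-1)\,r$.*
- **(C3)** *If $m=2$, $\sigma$ is a mirror, and $v,w$ are adjacent, then*
$$c\big((v,\sigma v),(w,\sigma w)\big)\le r+2\max\{|N_v|-|N_w|,0\}.$$

*Proof.* An excursion with one experiment that changes the configuration makes a step. By Property 2, its resistance is $r+\Delta(x,y)$. An excursion with $k\ge2$ experiments has resistance at least $kr$ and satisfies $D(x,y)\le k$. This proves (C1) and (C2).

For (C3), let both agents start at the same time, with candidates $w$ and $\sigma w$, and make corresponding random choices. By Property 3 and induction on time, the second agent is always at the image of the first under $\sigma$. So neither ever senses the other. Each run is therefore a possible run of an agent that is alone on the graph. By Property 2, both return $\eta=|N_w|-|N_v|$. Letting both agents move gives the bound. ∎

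### B. A Radius Inequality

Let $c^*(x,y)$ be the least total cost of a sequence of transitions from $x$ to $y$, with $c^*(x,x)=0$. For sets, we minimize over the endpoints.

**Definition** (Radius). A nonempty set $\Omega$ has radius at least $R>0$ if $c^*(\Omega,x)<R$ implies $c^*(x,\Omega)=0$.

**Lemma 3.3.** *If $\Omega$ has radius at least $R$ and $c^*(\Omega,z)\ge R$, then*

$$
\min_\Omega W\le W(z)+c^*(z,\Omega)-R.
$$

*Proof.* Let $g(x)=c^*(\Omega,x)$, $B=\{g<R\}$, and $f=\mathrm{out}(B)=\mathrm{in}(B)$. A cheapest sequence from $z$ to $\Omega$ enters $B$, so (2) gives $f\le W(z)+c^*(z,\Omega)$. It therefore suffices to show that $\Omega$ meets

$$
S=\{x\in B: W(x)-g(x)\le f-R\}.
$$

If $(x,y)$ attains $\mathrm{out}(B)$, then $c(x,y)\ge R-g(x)$, so $x\in S$. Thus $S$ is nonempty, and $w=\min_S W$ satisfies $w<f$.

Suppose that $S$ misses $\Omega$. A sequence of cost zero from a minimizer of $W$ on $S$ to $\Omega$ must leave $S$. By (2), $\mathrm{out}(S)\le w$.

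Now let $(x,y)$ enter $S$. If $x\notin B$, its exponent is at least $f>w$. If $x\in B\setminus S$, its exponent is strictly greater than

$$
f-R+g(x)+c(x,y)\ \ge\ f-R+g(y)\ \ge\ W(y)\ \ge\ w.
$$

So $\mathrm{in}(S)>w$, contradicting (1). ∎

### C. Weighted Graphs

Let $\mathcal H$ be a connected graph in which some pairwise nonadjacent nodes, called *targets*, have positive weights. Let $T(v)$ be the set of targets within distance $\delta$ of $v$. For two agents, let $\Phi(x)$ be the weight of $T(x_1)\cup T(x_2)$. Let $\bar\nu$ be the largest weight of $T(v)\setminus T(w)$ over adjacent $v,w$, and assume $\bar\nu>0$.

Form $\mathcal G_n$ by replacing each target of weight $\omega$ with a clique of $\lceil n\omega\rceil$ nodes, each joined to all neighbors of the target. Under the natural projection to $\mathcal H$,

$$
\phi=n\Phi+O(1),\qquad \nu(\mathcal G_n)=n\bar\nu+O(1).
$$

A weight-preserving mirror of $\mathcal H$ lifts to a mirror of $\mathcal G_n$.

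**Lemma 3.4.** *Let two agents run on $\mathcal G_n$ with $r=\theta\nu(\mathcal G_n)$, and put $\rho=\theta\bar\nu$. Suppose that $x$ is the projection of a stable configuration for infinitely many $n$. Then there are $W\ge0$ and $c\ge0$ on the configurations of $\mathcal H$, with $W(x)=0$, that satisfy (1) and (C1)–(C3). Here $\phi$, $r$ and $|N_v|$ are replaced by $\Phi$, $\rho$ and the weight of $T(v)$, and mirrors preserve weights.*

*Proof.* A step inside one of the cliques does not change $\phi$. By (C1) and (2), the function $W$ of $\mathcal G_n$ therefore depends only on the projection. Call it $W_n$. Let $c_n(y,z)$ be the least cost between configurations that project to $y$ and $z$. Then $W_n$ and $c_n$ satisfy (1).

By (C1), (2) and connectivity, $W_n=O(n)$. Choose a subsequence along which $W_n(x)=0$ and all the finitely many values $W_n/n$ and $c_n/n$ converge in $[0,\infty]$. Since projection does not increase $D$, (1) and (C1)–(C3) pass to the limit. ∎

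Inequality (2) and Lemma 3.3 use only (1) and $c\ge0$, so they hold for these limits too.

## IV. Coverage Guarantees

In this section, the connected graph and the number of agents are arbitrary, and only Properties 1 and 2 are assumed.

**Theorem 4.1.** *If $r\ge2\nu$, then $W=\phi^*-\phi$. Hence the stable states are exactly the coverage maximizers.*

*Proof.* Let $S$ be the set on which $W+\phi$ attains its minimum $\gamma$, and suppose that $S$ is proper. Let $(x,y)$ attain $\mathrm{in}(S)$. Join $x$ to $y$ by $k=D(x,y)$ steps, and let $\lambda$ be the least coverage along the way.

We claim that $c(x,y)\ge\phi(x)-\lambda$. For $k=1$, this follows from (C2) and $\Delta\le\nu\le r$. For $k\ge2$,

$$
c(x,y)\ge(k-1)r\ge k\nu\ge\phi(x)-\lambda.
$$

Since $x\notin S$, we obtain $\mathrm{in}(S)>\gamma-\lambda$.

One of the $k$ steps goes from some $z'\notin S$ to some $z\in S$. By (C1), its reverse has exponent at most

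$$
W(z)+\Delta(z,z')=\gamma-\min\{\phi(z),\phi(z')\}\le\gamma-\lambda.
$$

This contradicts (1). So $W+\phi$ is constant, and the result follows from $\min W=0$. ∎

Below the threshold, an agent with a small utility still plays a best response.

**Lemma 4.2.** *If $x$ is stable and $U_i(x)<r$, then $U_i(v,x_{-i})\le U_i(x)$ for every node $v$.*

*Proof.* Suppose that $v$ violates the inequality. The set $S=\{y:W(y)+\phi(y)\le\phi(x)\}$ contains $x$ but not $(v,x_{-i})$. Walk agent $i$ to $v$. The coverage never falls below $\phi(x)-U_i(x)$, and some step $(y,z)$ leaves $S$. Hence

$$
\mathrm{out}(S)\le W(y)+\Delta(y,z)\le\phi(x)-\min\{\phi(y),\phi(z)\}<r.
$$

By (1), a transition $(z',y')$ attaining $\mathrm{in}(S)$ has cost less than $r$. By (C1) and (C2), it is a step of cost $\Delta(z',y')$. Since $z'\notin S$ and $y'\in S$,

$$
\mathrm{in}(S)>\phi(x)-\min\{\phi(y'),\phi(z')\}\ge W(y')+\Delta(y',z')\ge\mathrm{out}(S).
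$$

This contradicts (1). ∎

**Theorem 4.3.** *If $0<r<2\nu$, then every stable $x$ satisfies*

$$
\phi(x)\ge\frac{r}{r+(2\delta+1)\nu}\,\phi^*.
$$

*Proof.* Let $\beta=\max_v|N_v\setminus\bigcup_iN_{x_i}|$ and $u=\min_iU_i(x)$. Then $\phi^*\le\phi(x)+m\beta$ and $\phi(x)\ge mu$.

If $u<r$, Lemma 4.2 gives $\beta\le u$. So $\phi^*\le2\phi(x)$, which is stronger than the claim.

If $u\ge r$, it suffices to show that $\beta\le(2\delta+1)\nu$. Follow a shortest path from any $v$ toward $x_1$. Stop at $x_1$ or after $2\delta+1$ edges, whichever comes first, and call the endpoint $w$. Then $N_w$ is either covered or disjoint from $N_v$. In both cases, the uncovered part of $N_v$ lies in $N_v\setminus N_w$, which has at most $(2\delta+1)\nu$ nodes. ∎

## V. Limits of Communication-Free Coverage

In this section, there are two agents, and the procedure is any one with Properties 1–3. In each graph, exchanging primed and unprimed symbols is a mirror $\sigma$.

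The examples share one mechanism. Each agent gives up a set that it alone covers, in exchange for a set that the other already covers. By (C3), the two moves together cost about $r$, although they lose about $2\nu$ nodes.

### A. Unit Sensing Range

**Theorem 5.1.** *Let $\delta=1$. For every integer $\nu\ge5$, there is a connected graph with $8\nu+8$ nodes and $\nu(\mathcal G)=\nu$ such that, if $\nu\le r<2\nu-4$, no coverage maximizer is stable.*

*Proof.* Let $n=\nu-1$. Take cliques $L,P,Y,Z$ of size $n$, nodes $a,b,e,p_1,\dots,p_5$, and primed copies of all of these. The edges are defined by the following closed neighborhoods and their images under $\sigma$.

| Node | Neighborhood | Size |
|---|---|---|
| $a$ | $\{a,b\}\cup L\cup P$ | $2n+2$ |
| $b$ | $\{a,b\}\cup P\cup P'$ | $2n+2$ |
| in $L$ | $L\cup\{a\}$ | $n+1$ |
| in $P$ | $P\cup\{a,b,b',p_1\}$ | $n+4$ |
| $p_1$ | $P\cup\{p_1,p_2\}$ | $n+2$ |
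| $p_i$, $i=2,3,4$ | $\{p_{i-1},p_i,p_{i+1}\}$ | $3$ |
| $p_5$ | $Y\cup\{p_4,p_5\}$ | $n+2$ |
| in $Y$ | $Y\cup\{p_5,e\}$ | $n+2$ |
| $e$ | $Y\cup Z\cup\{e\}$ | $2n+1$ |
| in $Z$ | $Z\cup\{e\}$ | $n+1$ |

No node is adjacent to its image, so $\sigma$ is a mirror. Comparing adjacent nodes gives $\nu(\mathcal G)=n+1$, attained for instance from $a$ to $L$. The only maximizers are $A=(a,a')$ and its transpose, with coverage $4n+4$. Since the agents are interchangeable, it suffices to treat $A$. Let

$$
\Omega=\{a,b,a',b'\}\times\{e\},\qquad R=2n-2.
$$

*Reaching $\Omega$.* By (C3), the transition from $A$ to $(b,b')$ costs at most $r$. Keep agent 1 at $b$, and move agent 2 through $b',P,p_1,\dots,p_5,Y,e$. The coverage takes the values

$$
2n+4,\ 2n+4,\ 2n+4,\ 2n+5,\ 2n+5,\ 2n+5,\ 3n+4,\ 3n+4,\ 4n+3.
$$

It never decreases, so $c^*(A,\Omega)\le r$.

*The radius of $\Omega$.* Assign to agent 1 the region $\{a,b,a',b',p_1,p_1'\}\cup L\cup L'\cup P\cup P'$, and to agent 2 the region $\{p_5,e\}\cup Y\cup Z$. Consider a transition that starts with both agents in their regions.

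- If $D\ge3$, it costs at least $2r>R$.
- If $D=1$, the agents' neighborhoods are disjoint before and after it. Since $r\ge\nu$, (C2) shows that the cost is at least the decrease in the size of the mover's neighborhood.
- If $D=2$, it costs at least $r\ge n+1$, and neither neighborhood shrinks by more than $n+1$. Indeed, an agent starting at $a,b,a',b'$ or $e$ stays in its region, where all sizes are at least $n+1$. Any other agent starts at size at most $n+4$ and ends at size at least $3$.

An agent that leaves its region by a transition with $D\le2$ arrives at a neighborhood of size $3$. In $\Omega$, it had size at least $2n+1$. So every sequence from $\Omega$ of total cost less than $R$ keeps both agents in their regions.

From there, the agents can return to $\Omega$ without shrinking their neighborhoods, at cost zero. Thus $\Omega$ has radius at least $R$, and $c^*(\Omega,A)\ge R$. Lemma 3.3 gives

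$$
W(A)\ge R-r=2\nu-4-r>0.\qquad∎
$$

For $\nu=5$, the graph has 48 nodes. With $r=5.5$, the hypothesis of [1, Theorem 5.8] holds, but the stationary probability of an optimal all-stationary state is $O(\epsilon^{1/2})$.

### B. Arbitrary Sensing Range

**Theorem 5.2.** *For every $\delta\ge1$ and $1\le\theta<2$, there is a connected graph on which, with $r=\theta\nu(\mathcal G)$, no coverage maximizer is stable.*

*Proof.* For $\delta=1$, use Theorem 5.1 with $\nu$ large. For $\delta\ge2$, fix $R\in(\theta,2)$ and build $\mathcal H$ from the preceding graph as follows.

- Contract each clique to a target. Give $Z,Z'$ weight $R-1$ and the other targets weight $1$.
- Call $a,b,e$ and their images *hubs*. Replace each edge between a hub and a target by a path of length $\delta$.
- Replace the paths from $P$ to $Y$ and from $P'$ to $Y'$ by paths of length $4\delta$.

Each hub covers the same two targets as before, and every other node covers at most one. Each neighbor of a hub keeps one of the hub's targets. Hence $\bar\nu=1$ and $\rho=\theta$.

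On a cycle of length $4\delta$, send $a,b,L$ to $0$, and send $P$ and its tail through $Y,e,Z$ to $\delta$. Send the primed nodes to the antipodes, and interpolate along the paths. This shows that $\sigma$ is a mirror.

For large $n$, every maximizer of $\mathcal G_n$ projects to $A=(a,a')$ or its transpose. If one were stable for infinitely many $n$, Lemma 3.4 would give a limit with $W(A)=0$. With $\Omega$ as before, the same route gives $c^*(A,\Omega)\le\theta$.

Let the region of agent 1 be the nodes covering one of $L,L',P,P'$, and that of agent 2 the nodes covering $Y$ or $Z$. Consider a transition starting in these regions.

- If $D\ge3$, it costs at least $2\theta>R$.
- If $D=1$, it costs at least the decrease in the weight covered by the mover.
- If $D=2$, it costs at least $\theta\ge1$. Neither agent's weight falls by more than $1$, since every node within two edges of a hub still covers a target.

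An agent that leaves its region with $D\le2$ covers nothing, whereas it covered weight at least $R$ in $\Omega$. So leaving costs at least $R$ in total. Inside the regions, each agent can walk to a hub without losing a target. Lemma 3.3 now gives $W(A)\ge R-\theta>0$, a contradiction. ∎

### C. A Ratchet Graph

We now repeat the mechanism along a chain of local maxima of decreasing coverage. At the bottom of the chain we place a poor configuration that is costly to leave.

Fix $\delta\ge40$ and $0<\theta<2$. For a large even integer $\kappa$, put

$$
\rho=\theta\kappa,\qquad q=\lceil\rho/2\rceil+3,\qquad s^*=\lceil\delta/2\rceil-1,\qquad H=(s^*-1)\kappa/2.
$$

Take $\kappa$ so large that $36\le q\le\kappa-2$. Then

$$
2q-8<\rho\le2q-6,\qquad H\ge9q.\tag{3}
$$

**Targets.** All targets have weight $1$. The *group targets* form sets $P,P'$ of size $q$ and $L,L'$ of size $q-2$. The *ramp targets* are $t_k,t_k'$ for $1\le k\le H$.

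**Sites.** There are two disjoint paths $u_6,u_7,\dots,u_{6H}$ and $u'_6,\dots,u'_{6H}$, called *tracks*, and two further nodes $e,e'$. We call all these nodes *sites*. The *height* of $u_i$ and $u_i'$ is $\lfloor i/6\rfloor$.

**Slacks.** Each site $u$ gives each target $t$ an integer $s(u,t)\ge-1$, equal to $-1$ unless specified. At $u_i$, the group targets have the following slacks.

| $i \bmod 6$ | $0$ | $\pm1$ | $\pm2$ | $3$ |
|---|---|---|---|---|
| $P$ | $1$ | $1$ | $0$ | $-1$ |
| $P'$ | $-1$ | $0$ | $-1$ | $-1$ |
| $L$ | $0$ | $-1$ | $-1$ | $-1$ |

At a track site of height $h$, both $t_k$ and $t_k'$ have slack $\psi(h-k)$ for $k\le h$, where

$$
\psi(0)=0,\qquad\psi(1)=1,\qquad\psi(j)=2+\lfloor 2(j-2)/\kappa\rfloor\quad(j\ge2).
$$

At $e$, the target $t_k$ has slack $\lfloor(k-1)/q\rfloor$ for $k\le9q$. Slacks at primed sites are defined by symmetry. All slacks are at most $s^*<\delta/2$, and they change by at most $1$ along a track edge.

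**Tethers.** Whenever $s(u,t)\ge0$, join $u$ to $t$ by a new path of length $\delta-s(u,t)$, called a *tether*. This completes the connected graph $\mathcal H$.

**Lemma 5.3.** *A site $u$ has $T(u)=\{t:s(u,t)\ge0\}$. The node $v$ that lies $i\ge1$ edges from $u$ on the tether to $t$ has*

$$
T(v)=\{t\}\cup\{\tilde t:s(u,\tilde t)\ge i\}.\tag{4}
$$

*Moreover, $\bar\nu=\kappa$, and $\sigma$ is a mirror.*

*Proof.* A path between distinct targets contains two whole tethers, so it is longer than $\delta$. Hence a path of length at most $\delta$ from a site $u$ to a target $t$ follows a track to some site $\tilde u$ and then one tether. Its length is at least

$$
d(u,\tilde u)+\delta-s(\tilde u,t)\ge\delta-s(u,t).
$$

This gives $T(u)$, and $d(u,t)=\delta-s(u,t)$ for $t\in T(u)$. A path of length at most $\delta$ from $v$ to a target other than $t$ must pass through $u$, which gives (4).

It follows that the targets lost along any edge all have the same slack at one site. A track site has at most $q+2\le\kappa$ targets with each of the slacks $0$ and $1$, and at most $\kappa$ with each larger slack. The sites $e,e'$ have at most $q$ with each nonnegative slack. The third edge of a tether from $u_{6H}$ to $P$ loses exactly $\kappa$ targets. So $\bar\nu=\kappa$.

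Finally, let $\ell=\delta-s^*>\delta/2$. On a cycle of length $4\ell$, send the unprimed sites to $0$, the unprimed targets to $\ell$, the primed sites to $2\ell$, and the primed targets to $3\ell$. Send the $i$-th node of a tether $\min\{i,\ell\}$ edges from the image of its site toward the image of its target. This map verifies that $\sigma$ is a mirror. ∎

By (4), an agent walking along a tether only loses targets when moving toward the target, and only gains them when moving toward the site.

In the next three lemmas, $W\ge0$ and $c\ge0$ are any functions on the configurations of $\mathcal H$ that satisfy (1) and (C1)–(C3) with $\Phi$ and $\rho$. Put

$$
A_j=(u_{6j},u'_{6j}),\qquad\text{so that}\qquad\Phi(A_j)=4q-4+2j.
$$

**Lemma 5.4.** *If $\Phi(x)>22q$, then $W(A_H)\le W(x)+4q$.*

*Proof.* Move each agent that is not at a site along a tether to a site. This costs nothing and does not decrease $\Phi$. Some agent now has height greater than $9q$, since otherwise at most $18q+4q-4$ targets would be covered. An agent of greatest height covers every ramp target that the other covers.

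Send the other agent along a tether to $t_1$ or $t_1'$, and then along a tether to its position in $A_H$. Only group targets can become uncovered, so this costs at most $2q$. That agent now covers all ramp targets. The remaining agent can then reach its position in $A_H$ in the same way, at cost at most $2q$. Apply (2). ∎

**Lemma 5.5.** *For $1\le j<H$, $W(A_j)\le W(A_{j+1})$.*

*Proof.* We first show that $c^*(A_{j+1},A_j)\le\rho$. The sites $u_{6j+6}$ and $u_{6j+5}$ both cover $2q+2j$ targets. By (C3), the transition from $A_{j+1}$ to $(u_{6j+5},u'_{6j+5})$ costs at most $\rho$.

Each agent now covers $P\cup P'$ and all ramp targets of index at most $j$. Move agent 1 along its track to $u_{6j+1}$, and then agent 2 to $u'_{6j+1}$. The resting agent always covers everything that the moving agent does, so $\Phi$ is constant. Finally, move agent 1 to $u_{6j}$ and agent 2 to $u'_{6j}$. Each of these steps gains $L$ or $L'$ and uncovers nothing. All the unilateral steps therefore cost zero.

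We next bound the radius of $\{A_j\}$. By (C2), a sequence from $A_j$ of total cost less than $\rho$ consists of steps, each costing at least its decrease in $\Phi$. By (3), all its configurations satisfy

$$
\Phi>\Phi(A_j)-(2q-6).\tag{5}
$$

Let $K$ consist of the track sites $u_i$ with $|i-6j|\le2$, together with the first nodes of the tethers at the sites $u_i$ with $|i-6j|\le1$. Let $K'=\sigma K$. The set $K$ contains all neighbors of $u_{6j}$. By (4) and the table of slacks:

- No node in or adjacent to $K$ covers a ramp target of index greater than $j$.
- A node of $K\setminus\{u_{6j}\}$ covers at most one target of $L\cup L'$.
- A node outside $K$ and adjacent to it covers at most one group target.

If both agents are in $K$ and $K'$ but away from their positions in $A_j$, then $\Phi\le2q+2+2j$. If one is at its position in $A_j$ and the other steps out of its set, then $\Phi\le2q-1+2j$. Both cases violate (5).

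Hence, throughout the sequence, one agent is at its position in $A_j$ and the other is in its set $K$ or $K'$. By symmetry, suppose that agent 1 is displaced. It can return to $u_{6j}$ within $K$ by a shortest path, losing only targets of $P'$, which agent 2 covers. This return costs zero.

So $\{A_j\}$ has radius at least $\rho$, and $c^*(A_j,A_{j+1})\ge\rho$. Lemma 3.3 gives $W(A_j)\le W(A_{j+1})+\rho-\rho$. ∎

**Lemma 5.6.** *$W(e,e')\le W(A_1)+4q-9\rho/2$.*

*Proof.* From $A_1$, send agent 1 through $t_1$ to $e$, and agent 2 through $t_1'$ to $e'$, along tethers. Each starts with $2q$ targets, so $c^*(A_1,(e,e'))\le4q$.

Let $\lambda(y)=D(y,(e,e'))$, and suppose that $\lambda(y)<9$. Each agent is then at its own site $e$ or $e'$, or on one of that site's tethers. The two agents cover disjoint sets of targets.

By (4), a step from $y$ that increases $\lambda$ loses at least $q-1\ge\rho/2$ targets, so it costs at least $\rho/2$. A transition with $D\ge2$ costs at least $(D-1)\rho\ge D\rho/2$. Thus every transition from $y$ costs at least $\rho/2$ times its increase in $\lambda$.

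Consequently, a sequence from $(e,e')$ of total cost less than $9\rho/2$ keeps $\lambda<9$. From any such configuration, the agents return along their tethers at cost zero. So $\{(e,e')\}$ has radius at least $9\rho/2$. Since $\lambda(A_1)\ge9$, Lemma 3.3 applies with $z=A_1$. ∎

**Theorem 5.7.** *For every $\delta\ge40$ and $0<\theta<2$, there is a connected graph on which, with two agents and $r=\theta\nu(\mathcal G)$, every stable $x$ satisfies*

$$
\phi(x)\le\frac{25\,\theta}{\delta}\,\phi^*.
$$

*Proof.* Let $\mathcal G_n$ be obtained from the ratchet graph as in Section III-C. Suppose that some $x$ with $\Phi(x)>22q$ is the projection of a stable configuration for infinitely many $n$. Since $\bar\nu=\kappa$, Lemma 3.4 gives a limit with $\rho=\theta\kappa$ and $W(x)=0$. Lemmas 5.4–5.6 and (3) then give

$$
W(e,e')\le8q-\frac{9\rho}{2}<36-q\le0,
$$

contradicting $W\ge0$.

Hence, for all large $n$, every stable configuration covers at most $22qn+O(1)$ nodes. On the other hand, $\phi^*\ge2Hn\ge(\delta-4)\kappa n/2$. The ratio is therefore at most

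$$
\frac{44\,q}{(\delta-4)\kappa}+o(1)\qquad(n\to\infty).
$$

As $\kappa\to\infty$, the first term tends to $22\theta/(\delta-4)$, which is less than $25\theta/\delta$ for $\delta\ge40$. Choose $\kappa$, and then $n$, sufficiently large. ∎

Together, Theorems 4.3 and 5.7 determine the worst-case coverage below the threshold up to an absolute constant, for all $\delta\ge40$.

## VI. Conclusion

We determined the experimentation exponent that CFCM needs in the worst case, as a multiple of $\nu$. The condition $r\ge2\nu$ makes the coverage maximizers exactly the stable states. No multiple $\theta\in[1,2)$ does so on all graphs, for any sensing range. For $\delta\ge40$ and $0<\theta<2$, the worst-case fraction of the optimum is of order $\theta/\delta$. A stationary agent must therefore wait about $\epsilon^{-2\nu}$ time steps between experiments for this worst-case guarantee of optimality, the square of the wait suggested by the condition in [1].

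Better tours or better estimators cannot improve these bounds while they retain Properties 1–3, because agents in mirror positions never see each other. Our examples do not address procedures that use identifiers or that depend on $\epsilon$.
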